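\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,bm,url}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\CUT}{CUT}
\DeclareMathOperator{\red}{red}
\newcommand{\bP}{\bm{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{The Price of Making \\ a~Superuniversal Code Bayesian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A computable code is superuniversal if its length ultimately stays
within a given margin of Kolmogorov complexity. Bayesian codes are known
to have this property on typical data. We ask the converse question: Can
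every superuniversal code be replaced with a Bayesian one?

It can, but the margin has to be enlarged, and we determine exactly by
how much. Cut the Kraft series of a regular margin into blocks of weight
about $2^{-k}$ and allow $h(k)$ extra bits in the $k$-th block. This
price suffices for all codes, all effective models, and all parameters
if and only if $\sum_k 2^{-h(k)}$ converges to a computable number. For
logarithmic margins the price is about $\log\log n$, and it is needed
already for tosses of a coin. Once it is paid, the Bayesian code also
catches up no later than the original code, with high probability.

We also construct a coin for which a prior depending on the sample size
attains the same margin as a Bayesian code does on its own typical data,
although the tosses are almost surely Martin-L\"of random for no
computable measure.
\end{abstract}

\section{Does a~good code have to be Bayesian?}
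\label{secIntro}

D\k{e}bowski \cite{Debowski09} proposed to judge a computable prefix
code $C$ by its Kolmogorov redundancy
\begin{align*}
  \red_C(x):=|C(x)|-K(x),
\end{align*}
where $K$ is the prefix complexity.\footnote{The data alphabet
$\mathbb{X}$ is finite, codewords are binary, and $\log$ is to the base
$2$. We write $x^n$ for the prefix of length $n$ of a sequence
$\bx\in\mathbb{X}^\infty$. Boldface $\bP$ denotes a probability measure
on sequences, and $\bP(x)$ is the probability that the sequence begins
with the string $x$.} Unlike the Shannon redundancy, this score does not
blame the code for being ignorant of a noncomputable source. The
following notions are his.

\begin{definition}[catch-up time, superuniversality]
The catch-up time of a code $C$ at margin $f$ is
\begin{align*}
  \CUT_f(\bx;C):=\sup\{n:\red_C(x^n)\ge f(n)\},
\end{align*}
where $\sup\emptyset=0$. A computable prefix code is
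$(\mathcal{X},f)$-superuniversal if this time is finite for all
$\bx\in\mathcal{X}$.
\end{definition}

\begin{definition}[Bayesian code]
A Bayesian code for a model $\{\bP_\theta\}$ has the form
$B(x)=c(|x|)\bm{B}(x)$. The header $c$ is a computable prefix code for
natural numbers, and $\bm{B}(x)$ is the Shannon-Fano codeword for a
computable mixture $\bP=\int\bP_\theta\,d\pi(\theta)$.\footnote{Since
computable reals cannot be rounded exactly, we require only
$0\le|\bm{B}(x)|+\log\bP(x)<2$. If $\bP(x)=0$ then $|B(x)|:=\infty$. For
the Bayesian codes that we construct, this happens only when $x$ is
impossible under every $\bP_\theta$.}
\end{definition}

It is shown in \cite{Debowski09} that a Bayesian code is superuniversal
with margin $|c(n)|+O(1)$ on $\bP_\theta$-almost all sequences, for
$\pi$-almost all $\theta$. This fact is offered there as a reason why
MDL statistics looks so much like Bayesian inference. It is also
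conjectured that other codes may catch up much sooner.

The explanation would be complete if the converse were true. Yet the MDL
toolbox contains also two-part codes, normalized maximum likelihood, and
priors tuned to the sample size \cite{GrunwaldRoos19}. These methods
choose a distribution on $\mathbb{X}^n$ for each $n$, and the choices
need not be marginals of one measure. Hence we ask: \emph{If some
computable code is superuniversal on the data, is some Bayesian code
superuniversal as well? If not, by how much must the margin grow?}

To state the answer, we specify the models and the margins.

\begin{definition}[effective model]
A model $\{\bP_\theta\}$ is effective if it contains uniformly
computable measures $\bP_{\theta_1},\bP_{\theta_2},\ldots$ and there is
a computable function $J$ with the following property. For all $\theta$
and $n$ there is $i\le J(n)$ such that
$|\bP_\theta(x)-\bP_{\theta_i}(x)|\le2^{-n}$ whenever $|x|\le n$.
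\end{definition}

Examples are the iid model, Markov and hidden Markov models of a given
order, and the family of all measures on $\mathbb{X}^\infty$. Most
members of these models are noncomputable.

\begin{definition}[regular margin]
A computable function $f:\mathbb{N}\to\mathbb{R}$ is a regular margin if
the tails $T(n):=\sum_{m\ge n}2^{-f(m)}$ are finite and computable and
$T(n+1)/T(n)\to1$.
\end{definition}

Finiteness of $T$ is no restriction, since without it a computable
margin is attained on no sequence at all.\footnote{Put
$q_n:=\sum_{|x|=n}2^{-|C(x)|}$. Then
$K(x^n)\le K(n)+|C(x^n)|+\log q_n+O(1)$. If $\CUT_f(\bx;C)<\infty$ for
one $\bx$, it follows that $-\log q_n-f(n)\le K(n)+O(1)$. A computable
lower bound for $K$ is bounded above, so $2^{-f(n)}=O(q_n)$.} For a
regular margin we can fix a computable sequence $1=n_1<n_2<\ldots$ with
$2^kT(n_k)\to1$. It divides the data lengths into blocks
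$I_k:=\{n:n_k\le n<n_{k+1}\}$, whose sizes tend to infinity and whose
weights satisfy
\begin{align}
  \label{Blocks}
  F_k:=\sum_{n\in I_k}2^{-f(n)},\qquad 2^kF_k\to\tfrac12.
\end{align}
The index of the block containing $n$ is $k(n)=-\log T(n)+O(1)$.

\begin{definition}[price, completeness]
A price is a computable function $h:\mathbb{N}\to\{0,1,2,\ldots\}$. Put
\begin{align*}
  f_h(n):=f(n)+h(k(n)).
\end{align*}
Bayesian codes for a model are $(f,h)$-complete if for each computable
prefix code $C$ there is a Bayesian code $B$ for this model such that
\begin{align*}
  \CUT_f(\bx;C)<\infty\implies\CUT_{f_h}(\bx;B)<\infty
\end{align*}
holds $\bP_\theta$-almost surely for \emph{every} $\theta$.
\end{definition}

Our main result is that, for any regular margin $f$, Bayesian codes are
$(f,h)$-complete for all effective models if and only if
\begin{align}
  \label{Criterion}
  \sum_k2^{-h(k)}\text{ converges to a computable number.}
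\end{align}
Thus the price is about $\log\log(1/T(n))$, and no regular margin admits
a bounded price. Mere convergence of the series is not enough.

\begin{example}[three margins]
\label{exMargins}
Let $0<\tau<1$ be rational. To the first order, the price equals
$\tau\log n$ for the margin $n^\tau$, it equals $\log\log n$ for
$(1+\tau)\log n$, and it equals $\log\log\log n$ for
$\log n+(1+\tau)\log\log(n+1)$. In the middle case,
$\log\log n+2\log\log\log n$ extra bits always suffice, whereas
$\log\log n+\log\log\log n$ extra bits do not. For $\tau<1/2$ the
failure occurs almost surely for tosses of a single coin, simultaneously
for all Bayesian codes of all models.
\end{example}

Earlier studies of Bayesian codes against algorithmic baselines fix the
prior and ask for which parameters it works. Extending a result of Vovk
and V'yugin \cite{VovkVyugin93}, D\k{e}bowski \cite{Debowski09b} showed
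that in uniformly discretizable models these are exactly the parameters
that are Martin-L\"of random for the prior. V'yugin \cite{Vyugin08}
showed that a probabilistic machine can produce coins whose biases are
random for no computable prior. These results do not say whether another
\emph{computable} code can succeed where all priors fail.

The closest completeness theorem that we know of is due to Ryabko
\cite{Ryabko18}. For any model and any measure, he found a discrete
mixture whose expected log-loss exceeds that of the measure by at most
$8\log n+O(\log\log n)$, and he showed that the excess cannot be bounded
uniformly in the model. There the competitor is itself a measure, the
loss is averaged, and computability plays no role. Dependence on the
sample size has been studied for the worst-case regret
\cite{WatanabeRoos15}, see also \cite[Section 3.2]{GrunwaldRoos19}. In
that setting the worst data may change with $n$ and with the code. Our
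lower bound needs one source that defeats all Bayesian codes, and the
loss must be visible against $K$.

The article proceeds as follows. Section \ref{secUpper} proves that
(\ref{Criterion}) is sufficient and compares the catch-up times. Section
\ref{secLower} proves that it is necessary. Section \ref{secTight}
treats the original margin of \cite{Debowski09}, namely the length of
the code's own header. Section \ref{secConclusion} lists open problems.

We use two standard tools \cite{LiVitanyi97,DowneyHirschfeldt10}. By the
\emph{coding theorem}, a summable lower semicomputable function
$\nu\ge0$ satisfies $\nu(x)=O(2^{-K(x)})$. By the \emph{Kraft-Chaitin
theorem}, computable integer lengths that obey the Kraft inequality are
the lengths of a computable prefix code. The randomness deficiency is
written as
\begin{align*}
  d_{\bP}(x):=-\log\bP(x)-K(x).
\end{align*}

\section{Bayes is complete at a~computably summable price}
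\label{secUpper}

As in the familiar doubling trick, we will imitate the given code only
at a sparse set of lengths. The first lemma carries out the imitation
inside the model. Its variational step is a regularized form of the
reverse information projection, cf.\ \cite{Li99,GrunwaldHeideKoolen24}.

\begin{lemma}
\label{lemProjection}
Consider an effective model, a rational $\epsilon>0$, and a computable
rational-valued function $R\ge0$ on $\mathbb{X}^+$ whose sum is finite
and computable. There are a constant $A$ and a mixture
$\bP=\sum_i\pi(i)\bP_{\theta_i}$ with a computable prior $\pi$ such
that, for every $\theta$,
\begin{align*}
  \bP_\theta\big(R(x^n)/\bP(x^n)\to0\big)&=1,\\
  \bP_\theta\big(\textstyle\sup_nR(x^n)/\bP(x^n)\le A\big)&\ge1-\epsilon.
\end{align*}
\end{lemma}

\begin{pf}
First let $S\ge0$ be a rational-valued function with a finite support
$D\subset\mathbb{X}^+$ and sum $\|S\|$. We claim that from $S$ we can
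compute a finite mixture $p$ of the $\bP_{\theta_i}$, with rational
weights, such that
\begin{align}
  \label{Finite}
  \bP_\theta\big(\exists n:p(x^n)<S(x^n)\big)\le2\|S\|
  \quad\text{for all }\theta.
\end{align}
We may assume $D\ne\emptyset$. Let $\mathcal{H}\subset[0,1]^D$ be the
closed convex hull of the vectors $(\bP_\theta(x))_{x\in D}$. For
$p\in\mathcal{H}$ put
\begin{align*}
  \phi(p):=\sup_\theta\sum_{x\in D}\bP_\theta(x)\frac{S(x)}{p(x)+S(x)}.
\end{align*}
Let $p^*$ maximize $\sum_{x\in D}S(x)\ln(p(x)+S(x))$ on $\mathcal{H}$.
The derivative at $p^*$ in the direction of any $\bP_\theta$ is
nonpositive, whence
\begin{align*}
  \phi(p^*)\le\sum_{x\in D}p^*(x)\frac{S(x)}{p^*(x)+S(x)}<\|S\|.
\end{align*}
The function $\phi$ is continuous, finite rational mixtures are dense in
$\mathcal{H}$, and $\phi$ can be computed on them with the help of $J$.
So a search finds such a mixture with $\phi(p)<\|S\|$. If $p(x)<S(x)$
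then the fraction in the definition of $\phi$ exceeds $1/2$. This gives
(\ref{Finite}).

Since the sum of $R$ is computable, we can computably split $\mathbb{N}$
into consecutive finite intervals so that the restriction $R_j$ of $R$
to lengths in the $j$-th interval satisfies $\|R_j\|\le M8^{-j}$, where
$M$ is a fixed positive integer. Let $p_j$ satisfy (\ref{Finite}) for
$S=\epsilon4^jR_j/(2M)$, and put
\begin{align*}
  \bP:=\sum_{j\ge1}2^{-j-1}(p_j+\bP_{\theta_j}).
\end{align*}
Then $\bP(x)>0$ whenever some $\bP_\theta(x)>0$. Outside an event of
$\bP_\theta$-probability at most $\epsilon2^{-j}$, we have
$R(x^n)/\bP(x^n)\le4M2^{-j}/\epsilon$ for all $n$ in the $j$-th
interval. The Borel-Cantelli lemma and the union bound yield the two
claims.
\end{pf}

The second lemma is a standard property of deficiency. It will take care
of the lengths that we skip.

\begin{lemma}
\label{lemPrefix}
If a measure $\bP$ and a function $N(n)\ge n$ are computable then
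$d_{\bP}(x^n)\le d_{\bP}(x^{N(n)})+O(1)$, uniformly in $\bx$ and $n$.
\end{lemma}

\begin{pf}
Let $\nu(y)$ be the sum of $2^{-K(u)}\bP(y)/\bP(u)$ over the prefixes
$u$ of $y$ with $N(|u|)=|y|$ and $\bP(u)>0$. This function is lower
semicomputable and $\sum_y\nu(y)\le\sum_u2^{-K(u)}\le1$. Apply the
coding theorem at $y=x^{N(n)}$. If $\bP(y)=0$, there is nothing to
prove.
\end{pf}

The lengths to be imitated are found by averaging. Let $q_n$ be a
computable sequence of positive rationals and put
$\alpha_k:=\sum_{n\in I_k}q_n$. The mean of $q_n2^{f(n)}$ over $I_k$
with weights $2^{-f(n)}/F_k$ equals $\alpha_k/F_k$. Hence we can compute
lengths $m_k\in I_k$ such that
\begin{align}
  \label{Average}
  q_{m_k}2^{f(m_k)}<2\alpha_k/F_k.
\end{align}

\begin{theorem}
\label{theoUpper}
Let the model be effective, let $f$ be regular, and let $h$ satisfy
(\ref{Criterion}). For each computable prefix code $C$ and each
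$\epsilon>0$ there are a constant $A$ and a Bayesian code $B$ for this
model, with a computable discrete prior, such that for every $\theta$:
\begin{enumerate}
\item $\red_B(x^n)-f_h(n)\to-\infty$ for $\bP_\theta$-almost all $\bx$
  with $\CUT_f(\bx;C)<\infty$;
\item with $\bP_\theta$-probability at least $1-\epsilon$,
  \begin{align*}
    \CUT_{f_h+A}(\bx;B)\le\CUT_f(\bx;C).
  \end{align*}
\end{enumerate}
\end{theorem}

\begin{pf}
We may take $\epsilon$ rational. Put $q_n:=\sum_{|x|=n}2^{-|C(x)|}$ and
choose $m_k$ as in (\ref{Average}). We have $\sum_k\alpha_k\le1$. Define
\begin{align*}
  R(x):=2^{-h(k)-|C(x)|}/q_{m_{k+1}}\quad\text{if }|x|=m_{k+1},\ k\ge1,
\end{align*}
and $R(x):=0$ for other lengths. The sum of $R$ is $\sum_k2^{-h(k)}$, so
Lemma \ref{lemProjection} supplies a mixture $\bP$. The numbers
$2^{-f(n)}\alpha_{k+1}/F_k$, where $k=k(n)$, add up to at most $1$. So
there is a computable header with
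\begin{align}
  \label{Header}
  |c(n)|<f(n)+\log(F_k/\alpha_{k+1})+2,\qquad n\in I_k.
\end{align}
Let $B$ be the Bayesian code given by $c$ and $\bP$.

Suppose that $n\in I_k$ and $n>\CUT_f(\bx;C)$. Write $N:=m_{k+1}$ and
$L:=\log[R(x^N)/\bP(x^N)]$. Since $N>n$, we have $\red_C(x^N)<f(N)$, and
therefore
\begin{align*}
  d_{\bP}(x^N)&=h(k)+\red_C(x^N)+\log q_N+L\\
  &<h(k)+\log(2\alpha_{k+1}/F_{k+1})+L.
\end{align*}
By Lemma \ref{lemPrefix}, the same bound holds for $d_{\bP}(x^n)$ up to
a constant. When we add (\ref{Header}), the terms with $\alpha_{k+1}$
cancel, and $F_k/F_{k+1}$ is bounded by (\ref{Blocks}). Thus
\begin{align*}
  \red_B(x^n)<f_h(n)+L+O(1),
\end{align*}
where the constant depends on neither $\bx$ nor $n$. Both claims now
follow from Lemma \ref{lemProjection}.
\end{pf}

\section{No other price is sufficient}
\label{secLower}

In this section $\mathbb{X}=\{0,1\}$, the margin $f$ is regular, and the
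price $h$ violates (\ref{Criterion}). We treat two families at once,
both indexed by $\Theta:=[1/4,3/4]$. Each comes with an estimator
$\hat\theta$ and a resolution $\delta_n$.
\begin{itemize}
\item \emph{Coins:} $\bP_\theta$ is iid with $\bP_\theta(1)=\theta$,
  $\hat\theta(x)$ is the frequency of ones in $x$, and
  $\delta_n:=1/\lfloor\sqrt n\rfloor$. In this case we assume that
  \begin{align}
    \label{Sparse}
    \liminf_k n_{k+1}/n_k>4.
  \end{align}
\item \emph{Point masses:} $\bP_\theta$ is concentrated on the binary
  expansion of $\theta$ (the terminating one, if there are two),
  $\hat\theta(x):=\sum_ix_i2^{-i}$, and $\delta_n:=2^{-n}$.
\end{itemize}
In both cases the numbers $\Delta_k:=\delta_{n_k}$ satisfy
$\limsup_k\Delta_{k+1}/\Delta_k<1/2$. Moreover:
\begin{enumerate}
\item[(a)] $\E_\theta(\hat\theta(x^n)-\theta)^2\le\delta_n^2$.
\item[(b)] For rational $v\in\Theta$, the function
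  \begin{align*}
    U_v(x):=\sup\{\bP_\theta(x):\theta\in\Theta,\
    |\theta-v|\le2\delta_{|x|}\}
  \end{align*}
  is computable from $v$ and $x$, and $\sum_{|x|=n}U_v(x)=O(1)$
  uniformly in $v$ and $n$.
\item[(c)] From a rational $v\in\Theta$ and $n$ we can compute $\bP_v$
  and a rational $\eta>0$ such that $|\bP_\theta(E)-\bP_v(E)|\le1/16$
  for all $E\subset\mathbb{X}^n$ and $\theta\in[v,v+\eta]\cap\Theta$.
\end{enumerate}
Only (b) for coins needs a comment. Let $[v_-,v_+]$ be the interval over
which we maximize. The likelihood is unimodal, so the maximum is
attained at an endpoint unless $\hat\theta(x)\in[v_-,v_+]$. In the
latter case the $\chi^2$ bound for relative entropy gives
\begin{align*}
  \ln\frac{U_v(x)}{\bP_{v_-}(x)}
  \le\frac{n(4\delta_n)^2}{v_-(1-v_-)}=O(1).
\end{align*}
Hence $U_v=O(\bP_{v_-}+\bP_{v_+})$.

We will build a tree of parameters that is cheap to cover at each single
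resolution but has too many distinguishable nodes for one measure to
serve them all. Put
\begin{align*}
  b_k:=2^{-h(k)},\quad H_k:=1+\sum_{i\le k}b_i,\quad a_k:=b_k/H_k^2.
\end{align*}
The next lemma is an effective version of the Abel-Dini theorem.

\begin{lemma}
\label{lemDini}
We have $\sum_ka_k\le1$, and there is no computable sequence $L_r$ with
$\sum_{k\ge L_r}\sqrt{a_kb_k}=O(2^{-r})$.
\end{lemma}

\begin{pf}
The first claim follows from $a_k\le1/H_{k-1}-1/H_k$. For the second,
observe that $\sqrt{a_kb_k}=b_k/H_k$ and
$\sum_{i<k\le j}b_k/H_k\ge1-H_i/H_j$. If $L_r$ existed, then $H_k$ would
be bounded. We would obtain $\sum_{k\ge L_r}b_k=O(2^{-r})$, which
implies (\ref{Criterion}).
\end{pf}

Let $w_k:=2^k\Delta_k$. Fix a rational $\rho\in(1/2,1)$ and an integer
$k_*$ such that, with $\gamma:=(1-\rho)/4$, all $k\ge k_*$ satisfy
\begin{align}
  \label{Geometry}
  w_{k+1}\le\rho w_k,\qquad 8a_k\le\gamma,\qquad 2^{2-k}\le\gamma.
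\end{align}
For $s\in\mathbb{N}$, let $k_s$ be the least $k\ge k_*$ with
$w_k\le2^{-s-2}\Delta_s$. Let $\mu_k(s)\ge0$ be a computable array of
rationals, nondecreasing in $k$, with $\lim_k\mu_k(s)=2^{-K(s)}$.

\begin{definition}[parameter tree]
The nodes are natural numbers $s$, each with a rational position $u_s$.
The root is $1$, with $u_1:=1/4$. For each $k\ge k_s$, node $s$ has a
group of children, called its $k$-th group, at the positions
\begin{align*}
  u_s+w_k+8j\Delta_k,\qquad j=0,1,\ldots,\lfloor\mu_k(s)a_k2^k\rfloor.
\end{align*}
The $l$-th child of $s$, in the lexicographic order of $(k,j)$, is the
node $2^{s-1}(2l-1)+1$. The set of limits of $u_s$ along infinite
branches is denoted by $\Theta_0$.
\end{definition}

The tree and the positions are computable, and each child has a larger
number than its parent. A child $t$ in the $k$-th group of $s$ satisfies
\begin{align}
  \label{Offset}
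  w_k\le u_t-u_s\le(1+\gamma)w_k\le2w_k\le2^{-s-1}\Delta_s.
\end{align}
In particular, all positions and their limits lie in $\Theta$.

\begin{lemma}
\label{lemCode}
There is a computable prefix code $C$ such that
$\red_C(x^n)-f(n)\to-\infty$ holds $\bP_\theta$-almost surely for every
$\theta\in\Theta_0$.
\end{lemma}

\begin{pf}
For $k\ge k_*$ we compute a finite set $G_k\subset\Theta$ of rationals
such that every child of every node $s\le k$ lies within $\Delta_{k+1}$
of $G_k$. For each $s\le k$ we include $u_s$, which serves all groups
$i$ with $2w_i\le\Delta_{k+1}$. Since
\begin{align}
  \label{Ratio}
  w_i/\Delta_{k+1}\le2^{k+1}\rho^{i-k-1}\quad\text{for }i>k,
\end{align}
only $O(k)$ groups remain. For a remaining group $i\le k$ we include all
its positions, at most $1+2^{-K(s)}a_i2^i$ of them. A remaining group
$i>k$ occupies an interval of length at most $8\cdot2^{-K(s)}a_iw_i$,
and we include a grid of step $\Delta_{k+1}$ in that interval. By
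(\ref{Ratio}) and $\rho>1/2$, in either case we use at most
$1+O(2^{-K(s)}a_i2^k\rho^{|i-k|})$ points. Summing over $s$ and $i$, we
obtain
\begin{align*}
  |G_k|=O\Big(k^2+2^k\sum_ia_i\rho^{|i-k|}\Big).
\end{align*}
Hence $\sum_kF_k|G_k|<\infty$ by (\ref{Blocks}) and Lemma \ref{lemDini}.

Consider a branch with limit $\theta$, and let $t$ be its first node
larger than $k$. Then $u_t$ is within $\Delta_{k+1}$ of $G_k$, whereas
(\ref{Offset}) gives
$0\le\theta-u_t\le\sum_{s>k}2^{-s-1}\Delta_s\le\Delta_{k+1}$. So
$\theta$ is within $2\delta_n$ of $G_k$ for all $n\in I_k$.

Put $G_k:=\emptyset$ for $k<k_*$ and, for $|x|=n$,
\begin{align*}
  Q(x):=2^{-f(n)}\Big(2^{-n}+\sum_{v\in G_{k(n)}}U_v(x)\Big).
\end{align*}
This function is positive and, by (b), computable and summable. Thus
there is a computable prefix code with $|C(x)|\le-\log Q(x)+O(1)$. For
$\theta\in\Theta_0$ and $n\ge n_{k_*}$ we get
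\begin{align*}
  \red_C(x^n)-f(n)\le d_{\bP_\theta}(x^n)+O(1).
\end{align*}
We conclude with Barron's argument, as in \cite{Debowski09}. Since
$\sum_n\E_\theta2^{d_{\bP_\theta}(x^n)}\le\sum_x2^{-K(x)}\le1$, we have
$d_{\bP_\theta}(x^n)\to-\infty$ almost surely.
\end{pf}

Now fix a computable header $c$ and an arbitrary computable measure
$\bP$. Define $\lambda(n):=2^{f_h(n)-|c(n)|}$ and
\begin{align*}
  e(x):=-\log[\lambda(|x|)\bP(x)]-K(x).
\end{align*}
The corresponding Bayesian code satisfies
$\red_B(x^n)-f_h(n)\ge e(x^n)$. The crucial step is to find a node that
this code neglects.

\begin{lemma}
\label{lemNeglect}
For each node $s$ and each rational $\eta>0$ there are a proper
descendant $t$ of $s$, a length $m$, and a set $E\subset\mathbb{X}^m$
such that
\begin{align*}
  u_t-u_s<\eta,\quad\bP_{u_t}(E)>2/3,\quad\lambda(m)\bP(E)<\eta.
\end{align*}
\end{lemma}

\begin{pf}
Apply (\ref{Average}) to $q_n:=2^{-|c(n)|}$. We have
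$\sum_k\alpha_k\le1$, and we obtain computable lengths $m_k\in I_k$ with
\begin{align}
  \label{Lambda}
  \lambda(m_k)<2\alpha_k/(b_kF_k).
\end{align}
For a node $t$ in the $k$-th group of its parent $\sigma$, let $E_t$ be
the event that
\begin{align}
  \label{EventA}
  |\hat\theta(x^{m_k})-u_t|&<4\Delta_k,\\
  \label{EventB}
  \hat\theta(x^{m_i})&\le u_\sigma+w_i-4\Delta_i
  \quad\text{for }k_\sigma\le i<k.
\end{align}
The events of siblings are disjoint. Within a group this follows from
the spacing $8\Delta_k$. For siblings in groups $i<k$, condition
(\ref{EventA}) for the former contradicts (\ref{EventB}) for the latter.

By (a) and the Chebyshev inequality, (\ref{EventA}) fails with
$\bP_{u_t}$-probability at most $1/16$. By (\ref{Geometry}) and
(\ref{Offset}), the right-hand side of (\ref{EventB}) exceeds $u_t$ by
at least
\begin{align*}
  w_i[1-\gamma-\rho(1+\gamma)]\ge2\gamma w_i\ge8\cdot2^{i-k_*}\Delta_i.
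\end{align*}
So (\ref{EventB}) fails with probability at most
$\sum_{j\ge0}4^{-j}/64<1/16$. Hence $\bP_{u_t}(E_t)\ge7/8$.

Suppose that the lemma is false for $s$ and $\eta$. Infinitely many
children of $s$ lie within $\eta/2$ of $u_s$, and their events are
disjoint. Given $r$, we can therefore compute such a child $t_r$ with
\begin{align*}
  \bP(E_{t_r})<8^{-r}.
\end{align*}
Since $r\mapsto t_r$ is computable, the coding theorem gives a rational
$\kappa>0$ with $2^{-K(t_r)}>\kappa2^{-r}$ for all $r$. Next we compute
an integer $L_r$, larger than both $k_{t_r}$ and the index of the group
containing $t_r$, such that
\begin{itemize}
\item $\mu_{L_r}(t_r)>\kappa2^{-r}$ and $2w_{L_r}<\eta/2$;
\item $\bP_\theta(E_{t_r})\ge13/16$ for all $\theta\in\Theta$ with
  $0\le\theta-u_{t_r}\le2w_{L_r}$.
\end{itemize}
The second requirement can be met effectively by (c).

Let $t$ belong to the $k$-th group of $t_r$, where $k\ge L_r$. Then
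$u_t-u_s<\eta$. The event $E_{t_r}\cap E_t$ depends only on the first
$m_k$ symbols and has $\bP_{u_t}$-probability at least $11/16>2/3$. By
our supposition,
\begin{align*}
  \lambda(m_k)\bP(E_{t_r}\cap E_t)\ge\eta.
\end{align*}
Let $\beta_{r,k}$ be the sum of $\bP(E_{t_r}\cap E_t)$ over this group.
The group has more than $\kappa2^{-r}a_k2^k$ members, so (\ref{Lambda})
yields
\begin{align*}
  \eta\kappa2^{-r}a_k2^k\le2\alpha_k\beta_{r,k}/(b_kF_k).
\end{align*}
In view of (\ref{Blocks}), this means that
$a_kb_k=O(2^r\alpha_k\beta_{r,k})$, uniformly in $r$ and $k\ge L_r$. By
disjointness, $\sum_{k\ge L_r}\beta_{r,k}\le\bP(E_{t_r})<8^{-r}$. The
Cauchy-Schwarz inequality now gives
\begin{align*}
  \sum_{k\ge L_r}\sqrt{a_kb_k}=O(2^{r/2}8^{-r/2})=O(2^{-r}),
\end{align*}
which contradicts Lemma \ref{lemDini}.
\end{pf}

A neglected node can be found by search. Hence its data have short
programs, and the neglect turns into Kolmogorov redundancy.

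\begin{lemma}
\label{lemExcess}
For each node $s$ and all $\eta,M>0$ there are a proper descendant $t$
of $s$ and a length $m$ such that $u_t-u_s<\eta$ and
$\bP_{u_t}(e(x^m)>M)\ge5/8$.
\end{lemma}

\begin{pf}
The conditions of Lemma \ref{lemNeglect} are strict inequalities between
computable numbers. So from $j$ we can compute a triple
$(t(j),m(j),E(j))$ that satisfies them for $\eta=8^{-j}$. Write
$\bP_j:=\bP_{u_{t(j)}}$. The coding theorem, applied to
$\nu(x):=\sum_{j:x\in E(j)}2^{-j}\bP_j(x)$, gives
\begin{align*}
  K(x)\le-\log\bP_j(x)+j+O(1)\quad\text{for }x\in E(j),
\end{align*}
with a constant independent of $j$. The strings $x\in E(j)$ with
$\lambda(m(j))\bP(x)\ge4^{-j}\bP_j(x)$ have total $\bP_j$-probability at
most $4^j8^{-j}=2^{-j}$. The other strings in $E(j)$ satisfy
$e(x)\ge j-O(1)$ and have total probability larger than $2/3-2^{-j}$. It
suffices to take $j$ large.
\end{pf}

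\begin{theorem}
\label{theoLower}
Let $f$ be regular and let $h$ violate (\ref{Criterion}). There are a
computable prefix code $C$ and a point mass $\bP_\theta$ such that,
$\bP_\theta$-almost surely,
\begin{align*}
  \lim_n\,[\red_C(x^n)-f(n)]&=-\infty,\\
  \limsup_n\,[\red_B(x^n)-f_h(n)]&=+\infty
\end{align*}
for every Bayesian code $B$ of every model. If (\ref{Sparse}) holds, the
same is true with a coin in place of the point mass.
\end{theorem}

\begin{pf}
List all computable pairs $(c,\bP)$ so that each occurs infinitely
often. The list need not be effective. We choose nodes $s_d$ and nested
intervals $[u_{s_d},v_d]$ of positive length, starting from $s_0:=1$ and
$v_0:=3/4$. At step $d\ge1$, apply Lemma \ref{lemExcess} to the $d$-th
pair, with $M=d$, to get a proper descendant $s_d$ of $s_{d-1}$ with
$u_{s_d}<v_{d-1}$. By (c), there is $v_d\in(u_{s_d},v_{d-1}]$ such that
for this pair
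\begin{align*}
  \bP_\theta\big(\textstyle\sup_ne(x^n)>d\big)\ge1/2
  \quad\text{for all }\theta\in[u_{s_d},v_d].
\end{align*}
Let $\theta:=\lim_du_{s_d}$. This point lies in all the intervals and in
$\Theta_0$, so the first claim follows from Lemma \ref{lemCode}.

For each pair, the set $\mathcal{Y}_{c,\bP}$ of sequences with
$\sup_ne(x^n)<\infty$ has $\bP_\theta$-probability at most $1/2$. Any
two of these sets are contained in a third one, obtained by averaging
the measures and using a header of length $\min(|c_1(n)|,|c_2(n)|)+1$.
Hence their countable union $\mathcal{Y}$ also has probability at most
$1/2$. Flipping a fixed coordinate preserves computability of measures
and changes $K(x^n)$ by $O(1)$, so it leaves $\mathcal{Y}$ invariant.
Thus $\mathcal{Y}$ is a tail event. The coordinates are independent
under $\bP_\theta$, and Kolmogorov's zero-one law gives
$\bP_\theta(\mathcal{Y})=0$. Finally, an infinite supremum of $e(x^n)$
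implies an infinite upper limit, because once $e(x^n)$ is infinite, it
remains so.
\end{pf}

Point masses belong to the effective model of all measures. Therefore
Theorems \ref{theoUpper} and \ref{theoLower} combine into the announced
criterion.

\begin{corollary}
\label{corMain}
For a regular margin $f$ and a price $h$, Bayesian codes are
$(f,h)$-complete for all effective models if and only if $h$ satisfies
(\ref{Criterion}). Under (\ref{Sparse}), the same condition is necessary
and sufficient for the Bernoulli model alone.
\end{corollary}

For $f(n)=(1+\tau)\log n$ we have $k(n)=\tau\log n+O(1)$ and
$n_{k+1}/n_k\to2^{1/\tau}$. So (\ref{Sparse}) says that $\tau<1/2$,
which justifies Example \ref{exMargins}. The constant $4$ in
(\ref{Sparse}) cannot be lowered. Indeed, the Krichevsky-Trofimov
mixture has regret $\frac12\log n+O(1)$ \cite{KrichevskyTrofimov81}. By
Barron's argument, with a header of length $\log n+O(\log\log n)$ it
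attains the margin $(1+\tau)\log n$ for every coin and every $\tau>1/2$.

\section{Superuniversality without randomness}
\label{secTight}

Consider codes of the form $C(x)=c(|x|)\bm{C}(x)$, where $\bm{C}$ is a
computable system of prefix codes for strings of fixed length. The
margin attained in \cite{Debowski09} is $|c(n)|+O(1)$, which means that
\begin{align}
  \label{Tight}
  \sup_n\,\big[|\bm{C}(x^n)|-K(x^n)\big]<\infty.
\end{align}
The Levin-Schnorr theorem states that $\bx$ is Martin-L\"of random for a
computable measure $\bP$ if and only if $\sup_nd_{\bP}(x^n)<\infty$, see
\cite[Theorem 2.7]{HolzlPorter15}. So for Bayesian codes (\ref{Tight})
is just randomness. Our question becomes whether a sequence satisfying
(\ref{Tight}) for an arbitrary $\bm{C}$ must be random for some
computable measure. The lemmas of Section \ref{secUpper} show that this
is nearly so.

\begin{corollary}
\label{corSlow}
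Let $g:\mathbb{N}\to\mathbb{N}$ be computable, nondecreasing, and
unbounded. For each effective model and each $\bm{C}$ there is a mixture
$\bP$ with a computable prior such that, for every $\theta$, we have
$d_{\bP}(x^n)-g(n)\to-\infty$ for $\bP_\theta$-almost all $\bx$
satisfying (\ref{Tight}).
\end{corollary}

\begin{pf}
Compute $N_1<N_2<\ldots$ with $g(N_k)>k$. Apply Lemma
\ref{lemProjection} to the function that equals
$R(x):=2^{-k-|\bm{C}(x)|}$ for $|x|=N_k$ and vanishes elsewhere. For
$N_{k-1}<n\le N_k$, Lemma \ref{lemPrefix} and (\ref{Tight}) give
\begin{align*}
  d_{\bP}(x^n)\le k+\log[R(x^{N_k})/\bP(x^{N_k})]+O(1).
\end{align*}
Here $k\le g(n)$, and the logarithm tends to $-\infty$ almost surely.
\end{pf}

Nevertheless, $g$ cannot be replaced with a constant, even if we leave
the model and let the measure depend on $\bx$.

\begin{theorem}
\label{theoCoin}
There are a coin $\bP_\theta$ and a computable sequence of distributions
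$Q_n$ on $\{0,1\}^n$, each a finite mixture of coins with rational
biases, such that $\bP_\theta$-almost surely:
\begin{enumerate}
\item $K(x^n)+\log Q_n(x^n)\to\infty$;
\item $\bx$ is Martin-L\"of random for no computable measure.
\end{enumerate}
\end{theorem}

Thus the Shannon-Fano code for the $Q_n$, with any header $c$, is almost
surely superuniversal with margin $|c(n)|+1$. On the same data no
Bayesian code has redundancy within a constant of the length of its
header.

The proof uses three known facts.
\begin{itemize}
\item Chaitin's number $\Omega$ is the limit of a computable increasing
  sequence of rationals $\Omega_n\in[0,1)$, and its binary expansion
  $\bm{\omega}$ is Martin-L\"of random for the uniform measure
  \cite{DowneyHirschfeldt10}.
\item Every such random sequence satisfies
  $\sum_n2^{n-K(\omega^n)}<\infty$. This is the ample excess lemma of
  Miller and Yu \cite{MillerYu08}.
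\item A total computable map of sequences sends a Martin-L\"of random
  point of a computable measure to a random point of the image measure,
  which is again computable \cite{ZvonkinLevin70}.
\end{itemize}
It is also well known that someone who is told $n$ can guess ever more
digits of $\Omega$ by looking at $\Omega_n$, cf.\
\cite{NiesStephanTerwijn05}. Our idea is to spend this saving on extra
digits of the bias, which can then be chosen at will.

\begin{pf}
\emph{Step 1: Short lists.} Let $\omega[n]^l$ denote the first $l$
binary digits of $\Omega_n$. For each $l$, the equality
$\omega[n]^l=\omega^l$ holds for some $n$, and once it holds, it holds
for all larger $n$.

Define the marks $t_1<t_2<\ldots$ of a finite or infinite binary
sequence $v$ as follows. With $t_0:=0$, let $t_j$ be the least
$t>t_{j-1}$ such that $2j\le t\le|v|$ and $\omega[t]^{2j}=v^{2j}$. If
there is no such $t$, there are no further marks. Whether $t$ is a mark
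of $v$ can be decided from $v^t$, and $\bm{\omega}$ has infinitely many
marks.

We regard a pair $(v,y)$ of binary sequences of equal length as one
sequence over a four-letter alphabet. Let $Z_n$ consist of the pairs of
length $n$ such that $y$ vanishes outside the marks of $v$ and
$v^{2j}=\omega[n]^{2j}$, where $j$ is the number of marks of $v$. These
sets are computable and
\begin{align*}
  |Z_n|\le\sum_{j\ge0}2^{n-2j}2^j=2^{n+1}.
\end{align*}
Let $\mathcal{V}$ be the compact space of all $\bm{y}$ that vanish
outside the marks of $\bm{\omega}$. For each $\bm{y}\in\mathcal{V}$ and
each $n$ we have $(\omega^n,y^n)\in Z_n$.

\emph{Step 2: The choice of $\bm{y}$.} Let $\bm{M}$ be a computable
measure on sequences of pairs that is positive on all strings. The set
of $\bm{y}\in\mathcal{V}$ with $\sup_nd_{\bm{M}}(\omega^n,y^n)=\infty$
is a $G_\delta$. We show that it is dense.

Given $(v^t,y^{t-1})$, we can compute a bit $\beta(v^t,y^{t-1})$ whose
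conditional $\bm{M}$-probability of being $y_t$ is less than $2/3$. Take
a prefix $y^l$ of an element of $\mathcal{V}$. Continue it by putting
$y_t:=\beta(\omega^t,y^{t-1})$ at the marks $t>l$ of $\bm{\omega}$ and
$y_t:=0$ elsewhere. Let $\bm{M}'$ be the measure that draws
$v_1,y_1,v_2,y_2,\ldots$ with the conditional probabilities of $\bm{M}$,
except that it sets $y_t=\beta(v^t,y^{t-1})$ whenever $t>l$ is a mark of
$v^t$. The ratio $\bm{M}'/\bm{M}$ is a computable nonnegative
$\bm{M}$-martingale. Along $(\bm{\omega},\bm{y})$ it grows by a factor
of at least $3/2$ at each mark beyond $l$ and is constant otherwise. So
this sequence is not $\bm{M}$-random, and density follows from the
Levin-Schnorr theorem.

By the Baire category theorem, we can fix $\bm{y}\in\mathcal{V}$ such
that $\bm{z}:=(\bm{\omega},\bm{y})$ is random for no positive computable
measure. Then it is random for no computable measure at all, since
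randomness is preserved when the measure is averaged with the uniform
one.

\emph{Step 3: The coin and the code.} For a finite or infinite sequence
of pairs $u=(v,y)$, put
\begin{align*}
  \vartheta(u):=\tfrac14+\sum_i(2v_i+y_i)8^{-i}\in[\tfrac14,\tfrac34].
\end{align*}
Let $\theta:=\vartheta(\bm{z})$ and, for $|x|=n$,
\begin{align*}
  Q_n(x):=\frac1{|Z_n|}\sum_{u\in Z_n}\bP_{\vartheta(u)}(x).
\end{align*}
For a binary string $v$ of length $n$, define
\begin{align*}
  \nu(v):=\frac1{|Z_n|}\sum_{y:(v,y)\in Z_n}\ \sum_{|x|=n}
  \bP_{\vartheta(v,y)}(x)\frac{2^{-K(x)}}{Q_n(x)}.
\end{align*}
This function is lower semicomputable and
$\sum_v\nu(v)=\sum_x2^{-K(x)}\le1$, so $\nu(v)=O(2^{-K(v)})$. As
$|\theta-\vartheta(z^n)|\le8^{-n}$, we have
\begin{align*}
  \bP_\theta(x^n)\le(1+4\cdot8^{-n})^n\,\bP_{\vartheta(z^n)}(x^n)
  \le2\bP_{\vartheta(z^n)}(x^n).
\end{align*}
Since $z^n\in Z_n$, it follows that
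\begin{align*}
  \E_\theta\frac{2^{-K(x^n)}}{Q_n(x^n)}
  \le2|Z_n|\,\nu(\omega^n)=O\big(2^{n-K(\omega^n)}\big).
\end{align*}
These expectations are summable by the ample excess lemma, which proves
the first claim.

\emph{Step 4: The tosses are not random.} Define a total computable map
$\Phi$ as follows. Among the strings of pairs $u$ of length $i$, take
the first for which $\vartheta(u)$ is nearest to the frequency of ones
in the initial $128^i$ tosses. The last symbol of this string is the
$i$-th symbol of $\Phi(\bx)$. The candidates $\vartheta(u)$ are at least
$8^{-i}$ apart and $0\le\theta-\vartheta(z^i)\le\frac378^{-i}$. Hence
the symbol equals $z_i$ unless the frequency deviates from $\theta$ by
at least $8^{-i}/14$. By the Chebyshev inequality, this has probability
$O(2^{-i})$.

So, almost surely, $\Phi(\bx)$ differs from $\bm{z}$ in finitely many
places. Overwriting these places, we obtain a total computable map that
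sends $\bx$ to $\bm{z}$. If $\bx$ were random for a computable measure,
$\bm{z}$ would be random for its image, contrary to Step~2.
\end{pf}

\section{Conclusion}
\label{secConclusion}

Restricting oneself to Bayesian codes has a definite cost in Kolmogorov
redundancy, and condition (\ref{Criterion}) describes it exactly. This
also delimits the conjecture of \cite{Debowski09} on catch-up times. At
equal margins it holds in an extreme form, since a computable code may
catch up on a coin on which no Bayesian code ever does. Once a
computably summable price and a constant are added to the margin, a
suitable Bayesian code catches up at least as early as the given code,
with high probability under every parameter.

Our proofs rely on the computability of the tails $T(n)$ and of the
masses $q_n$. The latter may fail over an infinite alphabet.

\begin{question}
What is the price for margins whose Kraft sum is finite but
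noncomputable? What is it for countably infinite alphabets?
\end{question}

The coins of Theorems \ref{theoLower} and \ref{theoCoin} are necessarily
exceptional for every computable prior. In the light of \cite{Vyugin08},
this does not rule out their being produced by a random process.

\begin{question}
Can a probabilistic machine output the bias of such a coin with positive
probability?
\end{question}

\end{document}
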